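\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\kk}{\Bbbk}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\RBM}{\operatorname{RBM}}

\title{\textbf{Mixtures of three products are not small products of mixtures}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract} \noindent
On three binary variables, a hidden variable with three states can be replaced by a restricted Boltzmann machine with two hidden units. We show that on $n$ variables the replacement needs at least $2^{\gamma n^{1/8}}$ hidden units, for a constant $\gamma>0$. The bound holds for almost every mixture of three or more product distributions, and for an explicit one. The weights of the machine are unrestricted, and limits are allowed. The same bound holds for a Boltzmann machine with just two hidden units joined by an edge. The proof uses differential operators and heights in function fields.
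\end{abstract}

\section{Introduction}

A hidden variable with three states fits into two bits, provided that the two bits may interact. Many architectures forbid interactions within a hidden layer. We ask how many non-interacting bits are needed instead.

For a vector $a=(a_0,\ldots,a_n)$ and a state $x\in\{0,1\}^n$ we write $a[x]=a_0a_1^{x_1}\cdots a_n^{x_n}$. We compare two models of $n$ binary random variables.
\begin{enumerate}
\item The {\em mixture of products} model $\Mcal_{n,k}$ has one hidden variable with $k$ states. It is the closure of the set of distributions
\begin{equation}\label{eq:mix}
p(x)\propto a^{(1)}[x]+\cdots+a^{(k)}[x],\qquad a^{(1)},\ldots,a^{(k)}\in\RR_{>0}^{n+1}.
\end{equation}
\item The {\em restricted Boltzmann machine} $\RBM_{n,m}$ has $m$ binary hidden units. It consists of the distributions
\begin{equation}\label{eq:rbm}
p(x)\propto a[x]\prod_{j=1}^m\bigl(1+w_j[x]\bigr),\qquad a,w_1,\ldots,w_m\in\RR_{>0}^{n+1}.
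\end{equation}
\end{enumerate}
For a positive tensor $p$, let $m(p)$ be the least $m$ for which the normalization of $p$ lies in the closure $\overline{\RBM_{n,m}}$. This is the number of hidden units at which the Kullback-Leibler divergence from $p$ to the model becomes zero. We always have $m(p)\le 2^{n-1}-1$, see \cite{MA}.

Mont\'ufar and Morton \cite[Problem 1.1]{MM} asked when each of the two models contains the other. They proved that a mixture needs exponentially many components to contain an RBM. In the other direction, they showed that an RBM need not contain the mixture model with the same number of parameters. Some results suggest that this direction could nevertheless be cheap. Mixtures of two products need one hidden unit, and mixtures of $k$ products with disjoint supports need at most $k-1$, see \cite{MRA}. Seigal and Mont\'ufar \cite{SM} proved that $\Mcal_{3,3}=\overline{\RBM_{3,2}}$. Counting parameters does not prevent two hidden units from sufficing for $\Mcal_{n,3}$ for every $n$. Our main result is that no polynomial number suffices.

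\begin{theorem}\label{thm:mix}
There is a constant $\gamma>0$ such that, for all large $n$ and all $k\ge 3$, almost every distribution $p$ in $\Mcal_{n,k}$ satisfies
\begin{equation}\label{eq:bound}
m(p)\ge 2^{\gamma n^{1/8}}.
\end{equation}
More precisely, \eqref{eq:bound} holds whenever the parameters in \eqref{eq:mix} are algebraically independent over $\QQ$. In particular, $\Mcal_{n,3}\not\subseteq\overline{\RBM_{n,m}}$ for $m<2^{\gamma n^{1/8}}$.
\end{theorem}

The theorem is a case of a general statement about adding one mixture component. We call a positive tensor $q$ {\em non-degenerate} if no $2\times2$ minor of a flattening of $q$ vanishes. That is, for every way of splitting the coordinates as $x=(y,z)$,
$$ q(y,z)\,q(y',z')\neq q(y,z')\,q(y',z)\qquad\text{for all } y\neq y',\ z\neq z'. $$

\begin{theorem}\label{thm:main}
Let $n$ be large, and let $f$ and $q$ be positive tensors, with $q$ non-degenerate. Suppose that the entries of $b\in\RR_{>0}^{n+1}$ are algebraically independent over the field generated by the entries of $f$ and $q$. Then $p(x)=f(x)\bigl(q(x)+b[x]\bigr)$ satisfies \eqref{eq:bound}.
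\end{theorem}

Neither $\gamma$ nor the threshold for $n$ depends on $f$ and $q$. Some condition on $q$ is needed, since $f=q=1$ gives $m(p)\le1$.

\begin{example}
Let $s_0,\ldots,s_n,t_0,\ldots,t_n$ be the square roots of the first $2n+2$ primes, and
$$ p(x)\propto 1+\exp\Bigl(s_0+\sum_{l=1}^n s_lx_l\Bigr)+\exp\Bigl(t_0+\sum_{l=1}^n t_lx_l\Bigr). $$
The square roots are linearly independent over $\QQ$, so their exponentials are algebraically independent by the Lindemann-Weierstrass theorem. Theorem \ref{thm:main} applies, with $q$ the sum of the first two terms. Hence this mixture of three products satisfies \eqref{eq:bound}.
\end{example}

A general Boltzmann machine is a pairwise interaction model on a graph of visible and hidden binary units, with a weight on each edge and a bias on each unit.

\begin{corollary}\label{cor:bm}
Consider a Boltzmann machine with $n$ visible units, where $n$ is large. Suppose that two of its hidden units are adjacent to all visible units, and are connected by a path of hidden units. Then its visible distribution satisfies \eqref{eq:bound} for almost all weights and biases.
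\end{corollary}

This covers two hidden units joined by one edge, and the deep Boltzmann machine with hidden layers of sizes two and one. In contrast, a machine with $m$ hidden units and no edge between them has $m(p)\le m+\binom n2$, because each edge between visible units contributes a factor of non-negative rank at most two.

The superpolynomial lower bounds for RBMs in \cite{MCPZ,GD,RD} assume either a bound on the weights or that the polynomial hierarchy does not collapse. Their targets encode inner products or hard computational problems. For linear combinations of threshold gates with arbitrary weights, exponential lower bounds for inner products were recently given in \cite{Tomar}. Our bound is unconditional, allows all weights, and applies to a target with three hidden states. It concerns approximation to arbitrary precision. We make no claim about a fixed error.

\medskip

The paper is organized along the proof of Theorem \ref{thm:main}. In Section \ref{sec:identity} we turn membership in $\overline{\RBM_{n,m}}$ into an identity between algebraic functions of $b$. In Section \ref{sec:operator} we apply a differential operator that removes the units with few independent parameters. In Section \ref{sec:top} we select a remaining unit of largest height, and show that its poles must be shared with other units. In Section \ref{sec:aux} we show that it has many poles and shares few. We deduce the results above in Section \ref{sec:proofs}, and we list open questions in Section \ref{sec:outlook}.

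\section{From limits to identities}\label{sec:identity}

Let $D$ be the largest integer with $10^{10}(4000D)^8\le n$, and put
$$ d=4000D,\qquad M=2^{20D},\qquad\text{so that}\quad 2^d=M^{200}. $$
We take $n$ so large that $n^3\le 2^D$ and that $M$ exceeds each of the finitely many polynomials in $d$ which appear below. The number of multilinear monomials of degree at most $D$ in $d$ variables is at most $(ed/D)^D\le 2^{14D}$.

Let $p$ be as in Theorem \ref{thm:main}. Until the end of Section \ref{sec:aux} we assume that $m=m(p)$ satisfies $m+1\le 2^D$. This will lead to a contradiction. Let $\kk\subset\mathbb{C}$ be the algebraic closure of the field generated by the entries of $f$ and $q$. We regard the elements of $\kk$ as constants, and $b_0,\ldots,b_n$ as variables.

The first lemma says that, in a limit, each unit keeps its form at some states and becomes a monomial at the others.

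\begin{lemma}\label{lem:closure}
There are a finite extension $K$ of $\kk(b_0,\ldots,b_n)$, vectors $a,w_1,\ldots,w_m\in(K^*)^{n+1}$, and sets $J(x),J'(x)\subseteq\{1,\ldots,m\}$ such that
\begin{equation}\label{eq:identity}
p(x)=a[x]\prod_{j\in J'(x)}w_j[x]\prod_{j\in J(x)}\bigl(1+w_j[x]\bigr)\qquad\text{for all }x\in\{0,1\}^n.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf R$ be the real closed field of real numbers that are algebraic over $\kk(b_0,\ldots,b_n)$. Consider the statement that, for every $\varepsilon>0$, some positive parameters bring the right side of \eqref{eq:rbm} within $\varepsilon$ of $p$. It is a first order statement over $\mathbf R$, and it holds in $\RR$. By the Tarski-Seidenberg transfer principle it holds in the real closed field of Puiseux series over $\mathbf R$, see \cite[Chapter 2]{BPR}. Apply it with $\varepsilon$ infinitesimal, and take leading coefficients. The entry at $x$ has leading coefficient $p(x)$, since $p(x)>0$. If a positive series $z$ has leading coefficient $z_0$, then $1+z$ has leading coefficient $1$, $z_0$ or $1+z_0$. This gives \eqref{eq:identity}.
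\end{proof}

We treat the target as one more unit, with index $0$ and parameter vector $w_0=b$. Put
$$ C_0(x)=b[x]/q(x),\qquad C_j(x)=w_j[x]\quad\text{for }1\le j\le m. $$
Then $p(x)$ is a constant multiple of $1+C_0(x)$.

The field $K$ is a function field of one variable over $\kk(b_1,\ldots,b_n)$. We let $v$ range over its places, and $v(g)$ denotes the order of $g$ at the place times the degree of the place. Each $v$ is trivial on $\kk$. Principal divisors have degree zero \cite[Section 1.4]{St}, that is,
\begin{equation}\label{eq:product}
\sum_v v(g)=0\qquad\text{for all } g\in K^*.
\end{equation}
Write $t^+=\max(t,0)$. The {\em height} of $g\in K^*$ is
$$ h(g)=\sum_v v(g)^+=\frac12\sum_v|v(g)|. $$
We have $h(gg')\le h(g)+h(g')$ and $h(1/g)=h(g)$. If $g\pm1$ is non-zero then it has the same poles as $g$, and hence the same height. Finally, $h(C_0(x))=h(b_0)>0$ for all $x$.

\section{Removing the units with few parameters}\label{sec:operator}

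Call unit $j$ {\em rich} if $\kk(w_{j,0},\ldots,w_{j,n})$ has transcendence degree greater than $n/5$ over $\kk$. The target is rich. We remove all other units by counting derivatives. Counts of this kind go back to work on superpositions of functions \cite{Ost}. They also underlie rank bounds for webs \cite{PP} and the method of partial derivatives \cite{NW}.

For $1\le l\le n$, extend the derivation $\theta_l=b_l\,\partial/\partial b_l$ to $K$. These derivations commute. For a non-empty set $B\subseteq\{1,\ldots,n\}$ and $g\in K^*$, define
$$ \theta^B\log g=\Bigl(\prod_{l'\in B\setminus\{l\}}\theta_{l'}\Bigr)\frac{\theta_lg}{g}. $$
This does not depend on the choice of $l\in B$. It takes products to sums and vanishes on constants. We consider operators
$$ \Dcal=\sum_{|B|=D}\alpha_B\,\theta^B,\qquad\alpha_B\in K. $$

\begin{lemma}\label{lem:operator}
There is a non-zero vector $(\alpha_B)$ such that $\Dcal\log g=0$ when $g$ is an entry of one of $a,w_1,\ldots,w_m$, and also when $g\in\kk(w_{j,0},\ldots,w_{j,n})^*$ for a unit $j$ that is not rich.
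\end{lemma}

\begin{proof}
Let $\kk\subseteq L\subseteq K$ be a field with a transcendence basis $t_1,\ldots,t_\rho$, where $\rho\le n/5$. On $L$, each $\theta_l$ is a $K$-linear combination of the partial derivatives $\partial/\partial t_i$. By induction, for $|B|=D$ and $g\in L^*$, the element $\theta^B\log g$ is a combination of the partial derivatives of $\log g$ of orders $1,\ldots,D$, with coefficients in $K$ that do not depend on $g$. So at most $\binom{\rho+D}{D}$ linear conditions on $(\alpha_B)$ ensure that $\Dcal\log$ vanishes on $L^*$. We have to treat at most $m+(m+1)(n+1)\le4^D$ fields. A non-zero solution exists because
$$ 4^D\,\frac{(n/5+D)^D}{D!}<\frac{(n-D)^D}{D!}\le\binom nD. \qedhere $$
\end{proof}

Fix such an operator. Define $\sigma_1(T)=T/(1+T)$ and $\sigma_{i+1}=T\sigma_i'$. Then $\sigma_i$ is a polynomial of degree $i$ in $1/(1+T)$, with integer coefficients and leading coefficient $-(i-1)!$. The chain rule gives
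$$ \Dcal\log(1+g)=\sum_{i=1}^D\pi_i(g)\,\sigma_i(g),\qquad
\pi_i(g)=\sum_{|B|=D}\alpha_B\sum_{\{B_1,\ldots,B_i\}}\ \prod_{s=1}^i\theta^{B_s}\log g, $$
where the inner sum is over the partitions of $B$ into $i$ non-empty sets. Each $\theta^B\log C_j(x)$ is an affine function of $x$. Hence $\pi_i(C_j(x))$ is a polynomial in $x$ of degree at most $D$.

Let $\Acal(x)$ be the set of rich units $j\in\{0\}\cup J(x)$ such that $\pi_i(C_j(x))\ne0$ for some $i$. For these units $C_j(x)$ is not a constant. Put $\epsilon_0=-1$, and $\epsilon_j=1$ for $j\geq1$. Applying $\Dcal\log$ to \eqref{eq:identity} gives
\begin{equation}\label{eq:linear}
\sum_{j\in\Acal(x)}\epsilon_j\sum_{i=1}^D\pi_i(C_j(x))\,\sigma_i(C_j(x))=0.
\end{equation}
We have $\pi_D(C_0(x))=\sum_B\alpha_B\prod_{l\in B}x_l$. A non-zero multilinear polynomial of degree $D$ is non-zero on a fraction at least $2^{-D}$ of the cube. So $0\in\Acal(x)$ for at least this fraction of states.

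\section{A unit of largest height}\label{sec:top}

\subsection{Choosing a face of the cube}

We have no control over the heights of the $C_j(x)$, so we measure everything against the largest one. We look for a face of the cube on which the corresponding unit varies little.

\begin{proposition}\label{prop:face}
There are a unit $j^*$, an integer $i^*$, a number $H>0$, a set $I$ of $d$ coordinates, and a set $Y$ of at least $M^{195}$ states that agree outside $I$, with the following properties. Write $C=C_{j^*}$ and $\omega_l=w_{j^*,l}$. For all $y,y'\in Y$:
\begin{enumerate}
\item[(a)] We have $j^*\in\Acal(y)$, and $i^*$ is the largest $i$ with $\pi_i(C(y))\ne0$.
\item[(b)] We have $h(C(y))>H/2$, and $h(C_j(y))\le H$ for all $j\in\Acal(y)$.
\item[(c)] The $\omega_l$ with $l\in I$ are algebraically independent over $\kk$. For every $j$, the element $C(y)$ is transcendental over $F_j=\kk(\omega_l,w_{j,l}:l\in I)$.
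\item[(d)] We have $h(C(y)/C(y'))\le H/(5000d^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first bound the number of scales of the height. For a fixed $j$, the height $h(C_j(x))$ is the value of a seminorm on $\RR^{n+1}$ at the vector $(1,x)$. List these vectors by increasing seminorm, and select a basis greedily. Every vector in the list is a combination of the basis vectors selected up to its position. By Cramer's rule, the coefficients are at most $(n+1)!$ in absolute value. So its seminorm is between $1$ and $(n+2)!$ times that of the last of those basis vectors. Hence the non-zero values of $h(C_j(x))$ lie in at most $n^3$ intervals of the form $(H/2,H]$.

To each state $x$ with $0\in\Acal(x)$ assign a unit $j\in\Acal(x)$ that maximizes $h(C_j(x))$, the interval containing this positive height, and the largest $i$ with $\pi_i(C_j(x))\ne0$. By pigeonholing, (a) and (b) hold on a set $S$ of density at least $2^{-D}/((m+1)n^3D)\ge3/M$.

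Put $T=20000d^3$ and $t=2dT^2$. Then $td\le n/10$. Since $j^*$ is rich, there are $t$ disjoint blocks of $d$ coordinates such that the corresponding $\omega_l$ are algebraically independent. Fix a block $I$ and a unit $j$. The field $F_j$ has transcendence degree at most $2d$, so at least $n/10$ of $\omega_1,\ldots,\omega_n$ are algebraically independent over it. If two states differ only in these coordinates, their values of $C$ cannot both be algebraic over $F_j$. Hence $C(x)$ is algebraic over $F_j$ for a fraction at most $2^{-n/10}$ of states. We delete these states from $S$, for all blocks and all units. The density of $S$ remains at least $2/M$, and now (c) holds for every block.

For (d) we use a Fourier argument in the style of Hal\'asz \cite{Hal}. Consider the seminorm $\|z\|=\frac12\sum_v|\sum_{l=1}^nz_l\,v(\omega_l)|$ on $\RR^n$. Then $\|x-x'\|=h(C(x)/C(x'))$, so $S$ has diameter at most $2H$. Call a point of $\{0,1\}^I$ {\em isolated} if fewer than $2^d/M^3$ points of $\{0,1\}^I$ lie within distance $dH/T$ of it. Let $\mu_I$ be the uniform probability measure on $\{0,1\}^I$, restricted to the isolated points without rescaling. Let $\mu$ be the product of the $t$ measures $\mu_I$ and the uniform probability measure on the other coordinates.

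Define the random vector $\zeta=\frac1{2H}\sum_v\zeta_v\,(v(\omega_l))_l$, where the $\zeta_v$ are independent standard Cauchy variables. Then $\mathbb E\cos\langle\zeta,z\rangle=e^{-\|z\|/H}$. Using the inequality of arithmetic and geometric means in the last step, we get
$$ e^{-2}\mu(S)^2\le\iint e^{-\|x-x'\|/H}\,d\mu\,d\mu=\mathbb E\,|\widehat\mu(\zeta)|^2\le\mathbb E\prod_I|\widehat\mu_I(\zeta)|^2\le\max_I\,\mathbb E\,|\widehat\mu_I(\zeta)|^{2t}. $$
Since $1-\cos T\varphi\le T^2(1-\cos\varphi)$ and $\mu_I$ has mass at most one, we have $1-|\widehat\mu_I(T\zeta)|^2\le T^2(1-|\widehat\mu_I(\zeta)|^2)$. So either $|\widehat\mu_I(\zeta)|^2\le1-1/(2T^2)$ or $|\widehat\mu_I(T\zeta)|^2\ge1/2$. Hence
$$ \mathbb E\,|\widehat\mu_I(\zeta)|^{2t}\le e^{-d}+2\iint e^{-T\|y-y'\|/H}\,d\mu_I\,d\mu_I\le e^{-d}+2(M^{-3}+e^{-d})\le5M^{-3}. $$
It follows that $\mu(S)\le1/M$. Thus the states of $S$ that are not isolated in some block have density at least $1/M$. In each block, a maximal packing shows that $M^3$ balls of radius $2dH/T$ cover the points that are not isolated. Pigeonhole over the $t\le M$ blocks, the balls, and the coordinates outside the block. This gives a set $Y$ of size at least $2^d/M^5$ and diameter at most $4dH/T$, as required.
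\end{proof}

\subsection{Poles must be shared}

For $y\in Y$ and $j\in\Acal(y)$, put $e_{j,v}(y)=v(1+C_j(y))^+$. We abbreviate $e_v=e_{j^*,v}$. Then
\begin{equation}\label{eq:poles}
v\bigl(\sigma_i(C_j(y))\bigr)\ge-i\,e_{j,v}(y),\qquad\sum_ve_{j,v}(y)\le H.
\end{equation}

The coefficients $\pi_i(C_j(y))$ in \eqref{eq:linear} may have very large height. However, they span a small space, and this lets us replace them. Let $\Ncal$ be the $\kk$-span of the $\pi_i(C_j(y))$, for all $i$ and $j$ and all $y$ in the $d$-dimensional face with free coordinates $I$ that contains $Y$. Then $\dim\Ncal\le(m+1)D\,2^{14D}\le M$.

\begin{lemma}\label{lem:replace}
There are a $\kk$-linear map $\phi:\Ncal\to K$ and numbers $\nu_v\le0$ with $\sum_v\nu_v\ge-M^2H$, such that $v(\phi(z))\ge\nu_v$ for all $z\in\Ncal$, and such that every $y\in Y$ satisfies
\begin{equation}\label{eq:replaced}
\sum_{j\in\Acal(y)}\epsilon_j\sum_{i=1}^D\phi\bigl(\pi_i(C_j(y))\bigr)\,\sigma_i(C_j(y))=0,\qquad P(y):=\phi\bigl(\pi_{i^*}(C(y))\bigr)\ne0.
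\end{equation}
\end{lemma}

\begin{proof}
The equations in \eqref{eq:replaced} are linear over $K$ in the values of $\phi$ on a basis of $\Ncal$. By \eqref{eq:poles}, the coefficients of the equation for $y$ have valuation at least $-D\sum_je_{j,v}(y)$. Choose a maximal independent set of equations, and let $\nu_v$ be the sum of these lower bounds over it. The set has at most $M$ elements, so $\sum_v\nu_v\ge-MD(m+1)H\geq -M^2H$. By Cramer's rule, the solution space is spanned by vectors whose entries have valuation at least $\nu_v$ at every $v$. By \eqref{eq:linear}, the inclusion $\Ncal\subset K$ is a solution, and it has $P(y)\neq0$ for all $y\in Y$. Hence a generic $\kk$-linear combination of the spanning vectors has all the required properties.
\end{proof}

Since $\phi$ is $\kk$-linear, $P$ is a polynomial over $K$ of degree at most $D$ in the coordinates in $I$. The quantity
$$ E_v(y)=\bigl(e_v(y)+\nu_v-v(P(y))\bigr)^+ $$
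measures the pole of $P(y)/(1+C(y))$ that is left after cancellation with the numerator.

We say that $j\in\Acal(y)$ is {\em parallel} at $y$ if $C(y)^{s}C_j(y)^{s'}=1$ for some integers $s,s'$ of absolute value at most $2M^5$, not both zero. Then both are non-zero, since neither element is a constant. The unit $j^*$ itself is parallel. The next lemma is the only place where we use that $q$ is non-degenerate.

\begin{lemma}\label{lem:share}
For all but at most $M^{162}$ states $y\in Y$, and every place $v$,
\begin{equation}\label{eq:share}
E_v(y)\le D\sum_{\substack{j\in\Acal(y)\\ \text{not parallel at }y}}\min\bigl(e_v(y),e_{j,v}(y)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Fix $j\ge1$ and integers $s\ne0$ and $s'$, of absolute value at most $2M^5$. Split $I$ into halves, and view the states $y\in Y$ with $C_0(y)^sC_j(y)^{s'}=1$ as the edges of a bipartite graph with $M^{100}$ vertices on each side. Suppose that this graph has a four-cycle. In the alternating product of the four equations all parameters cancel. So the alternating product of the four values of $q$ is a root of unity. It is positive, hence equal to one, and this contradicts non-degeneracy. A bipartite graph with $N$ vertices on each side and no four-cycle has at most $2N^{3/2}$ edges \cite{KST}. We exclude these states for all $j,s,s'$, which removes at most $M^{162}$ states.

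At any other $y$, the parallel units all have the same sign $\epsilon_j$. For a parallel unit put $\kappa_j=-s/s'$. Then $\theta^B\log C_j(y)=\kappa_j\,\theta^B\log C(y)$, and so $\pi_i(C_j(y))=\kappa_j^i\,\pi_i(C(y))$. Up to sign, the parallel units contribute to \eqref{eq:replaced} the sum
\begin{equation}\label{eq:class}
\sum_{i=1}^{i^*}\phi\bigl(\pi_i(C(y))\bigr)\,S_i,\qquad S_i=\sum_{j\text{ parallel}}\kappa_j^i\,\sigma_i(C_j(y)).
\end{equation}

Assume that $E_v(y)>0$, and put $z=1+C(y)$. Then $v(z)=e_v(y)>0$. Let $j$ be parallel, and put $z_j=1+C_j(y)$. If $v(z_j)\le0$, then $z^i\sigma_i(C_j(y))$ has residue zero at $v$. If $v(z_j)>0$, then $(1-z)^{2s}(1-z_j)^{2s'}=1$ shows that $z_j/z$ has residue $\kappa_j$. In that case $z^i\kappa_j^i\sigma_i(C_j(y))$ has residue $-(i-1)!$. The second case occurs for $j=j^*$, and the residue field has characteristic zero. Hence $v(S_i)=-i\,e_v(y)$.

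Since $v(P(y))<\nu_v+e_v(y)$, the term $i=i^*$ in \eqref{eq:class} has smaller valuation than all other terms. So \eqref{eq:class} has valuation
$$ v(P(y))-i^*e_v(y)\le\nu_v-E_v(y). $$
By \eqref{eq:replaced}, some unit $j$ that is not parallel contributes a term of at most this valuation. Its terms have valuation at least $\nu_v-D\,e_{j,v}(y)$, so $E_v(y)\le D\,e_{j,v}(y)$. We also have $E_v(y)\le e_v(y)$, and \eqref{eq:share} follows.
\end{proof}

\section{Counting poles}\label{sec:aux}

We now estimate the two sides of \eqref{eq:share}. In both cases we construct a non-zero element of $K$ with many zeros and apply \eqref{eq:product}. We need two preparations.

\begin{lemma}\label{lem:joint}
Let $y_0\in Y'\subseteq Y$, and suppose that $h(C_j(y)/C_j(y_0))\le H'$ for all $y\in Y'$. Then
$$ \sum_v\max_{y\in Y'}\bigl|v\bigl(C_j(y)/C_j(y_0)\bigr)\bigr|\le2dH'. $$
\end{lemma}

\begin{proof}
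Among the vectors $y-y_0$, choose a basis of their span with maximal volume. It has at most $d$ elements, and every $y-y_0$ is a combination of them with coefficients in $[-1,1]$. The valuation is linear in $y-y_0$. So the maximum is at most the sum over the basis, and each basis vector contributes at most $2H'$.
\end{proof}

The second is a version of Siegel's lemma. For a $\kk$-subspace $V\subset K$ containing $1$, let $V^i$ be the span of the products of $i$ elements of $V$. In our applications, $V$ is spanned by Laurent monomials in at most $2d$ elements, with exponents in $\{-1,0,1\}$. Hence $\dim V^i\le(2i+1)^{2d}$.

\begin{lemma}\label{lem:siegel}
Let $V$ be such a space. Consider at most $r$ homogeneous linear equations in $s>r$ unknowns. Suppose that the coefficients of the $t$-th unknown lie in $V^{\ell_t}$, where $\ell_t\ge1$. Let $\ell$ be the maximum and $\bar\ell$ the mean of the $\ell_t$, and put
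$$ L=\ell+\bigl\lceil3d^2\,\bar\ell/\log_2(s/r)\bigr\rceil. $$
If $2L+1\le2^d$, then there is a non-zero solution with entries in $V^L$.
\end{lemma}

\begin{proof}
Otherwise the equations define injective maps $\bigoplus_tV^{i-\ell_t}\to(V^i)^r$ for $\ell\le i\le L$. Put $\eta=(s/r)^{1/\bar\ell}$. We claim that $\dim V^i\ge\eta^{i-\ell}$ for $0\le i\le L$. This is clear for $i\le\ell$. For larger $i$, induction and convexity give
$$ \dim V^i\ge\frac1r\sum_t\eta^{i-\ell_t-\ell}\ge\frac sr\,\eta^{i-\bar\ell-\ell}=\eta^{i-\ell}. $$
So $\dim V^L\ge2^{3d^2}$, which contradicts $\dim V^L\le(2L+1)^{2d}\le2^{2d^2}$.
\end{proof}

Below we always have $L\le M^{29}$, so the condition $2L+1\le 2^d$ holds.

\subsection{There are many poles}

\begin{proposition}\label{prop:many}
Every set $Y'\subseteq Y$ with $|Y'|\ge M^{66}$ has a subset $Z$ of size $M^{30}$ such that
$$ \sum_v\max_{y\in Z}E_v(y)\ge\tfrac14M^{28}H-M^2H. $$
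\end{proposition}

\begin{proof}
We use a Pad\'e approximation. Fix $y_0\in Y'$, and put $c=C(y_0)$ and $u_y=C(y)/c$. The $u_y$ are distinct elements of $F=\kk(\omega_l:l\in I)$, and $c$ is transcendental over $F$. Let $V$ be the span of the $u_y$, and put $\beta_v=\max_{y\in Y'}|v(u_y)|$. Proposition \ref{prop:face}(d) and Lemma \ref{lem:joint} give $\sum_v\beta_v\le H/(2500d)$.

Put $N=M^{28}$. For each $Z\subseteq Y'$ of size $M^{30}$, consider the equations
$$ \sum_{y\in Z}\lambda_y\,u_y^{\,i}\prod_{l\in B}y_l=0\qquad\text{for } 0\le i<N,\ B\subseteq I,\ |B|\le D. $$
There are at most $M^{29}$ of them, and $\log_2M=d/200$. Lemma \ref{lem:siegel} gives a non-zero solution $\lambda=\lambda^Z$ with entries in $V^{601dN}$. It satisfies $\sum_y\lambda_yP(y)u_y^i=0$ for $i<N$. Expanding the geometric series, we obtain two expressions for the same element,
$$ \Phi_Z=\sum_{y\in Z}\frac{\lambda_yP(y)}{1+cu_y}=\sum_{y\in Z}\frac{\lambda_yP(y)\,(-cu_y)^N}{1+cu_y}. $$
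We use the first when $v(c)\le0$ and the second when $v(c)>0$. This gives
$$ v(\Phi_Z)\ge\nu_v-\max_{y\in Z}E_v(y)-602\,dN\beta_v+N\,v(c)^+. $$
Suppose that $\Phi_Z\ne0$. Summing over $v$, and using $h(c)>H/2$ and $602/2500<1/4$, proves the proposition.

It remains to exclude that $\Phi_Z=0$ for all $Z$. In that case we read the equations $\Phi_Z=0$ as a linear system for the coefficients of $P$. There are at most $M$ unknowns. After clearing denominators, the entries of the system lie in $F[c]$ and have degree less than $M^{30}$. By Cramer's rule, the solution space is spanned by vectors over $F[c]$ of degree at most $M^{31}$. One solution, namely $P$, is non-zero at every $y\in Y'$. So a generic $\kk$-linear combination of the spanning vectors gives a solution
$$ Q(y,c)=\sum_{i\le M^{31}}Q_i(y)\,c^i $$
that is non-zero at every $y\in Y'$. Here the $Q_i$ are polynomials over $F$ of degree at most $D$.

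Since $c$ is transcendental over $F$, the equation $\sum_{y\in Z}\lambda_yQ(y,c)/(1+cu_y)=0$ is an identity of rational functions. Its residue at $c=-1/u_y$ gives $\lambda_yQ(y,-1/u_y)=0$. So every $Z$ contains a state with
\begin{equation}\label{eq:root}
Q(y,-1/u_y)=0.
\end{equation}
Hence \eqref{eq:root} fails for fewer than $M^{30}$ states of $Y'$.

Choose a valuation $\operatorname{ord}$ on the rational function field $F$, trivial on $\kk$, with $\operatorname{ord}\omega_l=2^l$. The numbers $\operatorname{ord}u_y$ are distinct. If \eqref{eq:root} holds, then two of its non-zero terms have the same order, so
$$ \operatorname{ord}u_y=\frac{\operatorname{ord}Q_i(y)-\operatorname{ord}Q_{i'}(y)}{i'-i}\qquad\text{for some } i\ne i'. $$
For fixed $i$, the values $Q_i(y)$ lie in a $\kk$-space of dimension at most $M$, so the non-zero ones have at most $M$ different orders. Thus \eqref{eq:root} holds for at most $M^2(M^{31}+1)^2\le M^{65}$ states. This contradicts $|Y'|\ge M^{66}$.
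\end{proof}

\subsection{Few poles are shared}

We need an upper bound on the common zeros of $1+C(y)$ and $1+C_j(y)$. It is in the spirit of the bounds on $\gcd(u-1,u'-1)$ by Bugeaud, Corvaja and Zannier \cite{BCZ,CZ}. Their function field bounds involve the genus, which we cannot control. We avoid it by treating many states at once.

Fix a unit $j\neq j^*$. Let $Y_j$ be the set of $y\in Y$ at which $j$ lies in $\Acal(y)$ and is not parallel. If $Y_j$ is non-empty, fix $y_0\in Y_j$ and put
$$ c=C(y_0),\qquad c'=C_j(y_0),\qquad\xi_y=-c/C(y),\qquad\xi_y'=-c'/C_j(y). $$
The $\xi_y$ are distinct, by Proposition \ref{prop:face}(c). We first show that only monomial curves pass through many of the points $(\xi_y,\xi'_y)$.

\begin{lemma}\label{lem:curve}
Let $G\in K[T,T']$ be non-zero, of degree less than $M^5$ in each variable. Apart from at most $M^{11}$ exceptions, the states $y\in Y_j$ with $G(\xi_y,\xi_y')=0$ fall into at most $2M^5$ classes of the following kind. For each class there are integers $s,s'$, not both zero and of absolute value less than $M^5$, such that $C(y)^sC_j(y)^{s'}$ takes only one value on the class.
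\end{lemma}

\begin{proof}
We work over the algebraic closure of $K$. For $l\in I$, choose derivations $\partial_l$ over $\kk$ with $\partial_l\omega_l=\omega_l$ and $\partial_l\omega_{l'}=0$ for the other $l'\in I$. Let $\Omega$ be the $d\times d$ matrix with entries $\partial_lw_{j,l'}/w_{j,l'}$. For $z=y-y_0$ we have $\partial_l\xi_y=-z_l\,\xi_y$ and $\partial_l\xi_y'=-(\Omega z)_l\,\xi_y'$.

Let $\Gamma$ be an irreducible factor of $G$, of total degree $\delta$. Put $\Gamma_1=T\,\partial\Gamma/\partial T$ and $\Gamma_2=T'\,\partial\Gamma/\partial T'$, and let $\partial_l\Gamma$ be obtained by differentiating the coefficients. If $\Gamma$ vanishes at $(\xi_y,\xi_y')$, then differentiating this equation gives
$$ (\Gamma_1\,\mathrm{Id}+\Gamma_2\,\Omega)\,z=(\partial_l\Gamma)_{l\in I}\qquad\text{at }(\xi_y,\xi_y'). $$
Let $W=\det(\Gamma_1\,\mathrm{Id}+\Gamma_2\,\Omega)$. By Cramer's rule there are polynomials $W_l$, independent of $y$, with $z_lW=W_l$ at these points. The degrees of $W$ and the $W_l$ are at most $d\delta$.

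Suppose that $\Gamma$ does not divide $W$. By B\'ezout's theorem, $W$ vanishes at no more than $d\delta^2$ points of the curve $\Gamma=0$. If at least two of our states remain, choose a coordinate $l$ in which they differ. For each of the two possible values $\tau$ of $z_l$, the polynomial $W_l-\tau W$ is non-zero at one of these two points, so it is not divisible by $\Gamma$. Every remaining point is a zero of one of these two polynomials. So the curve contains at most $3d\delta^2$ of our points. Summing over such factors gives at most $3d(2M^5)^2\le M^{11}$ exceptions.

Now suppose that $\Gamma$ divides $W$. Then it divides $\Gamma_1+\alpha\Gamma_2$ for an eigenvalue $\alpha$ of $\Omega$. By comparing degrees, $\Gamma_1+\alpha\Gamma_2$ is a scalar multiple of $\Gamma$. So the exponent vectors of $\Gamma$ lie on a line. Hence $\Gamma$ is a monomial times a polynomial of degree at most $\delta$ in a single Laurent monomial. Each root of this polynomial gives one class.
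\end{proof}

\begin{proposition}\label{prop:few}
After removing at most $M^{11}$ states from $Y_j$, every subset $Z$ of size at most $M^{30}$ satisfies
$$ \sum_v\max_{y\in Z}\,\min\bigl(e_v(y),e_{j,v}(y)\bigr)\le M^{26}H. $$
\end{proposition}

\begin{proof}
Write $\chi_v(y)=\min(e_v(y),e_{j,v}(y))$, and let $\chi(Z)$ be the sum in the statement, with $\chi(\emptyset)=0$. It is subadditive in $Z$. Let $V\subset F_j$ be the span of the $\xi_y$ and $\xi_y'$ for $y\in Y_j$. Let $\beta_v$ be the maximum of $|v(c)|$, $|v(c')|$ and all $|v(\xi_y)|$, $|v(\xi_y')|$. Proposition \ref{prop:face}(b) and Lemma \ref{lem:joint} give $\sum_v\beta_v\le12dH$.

If $G(T,T')$ has total degree at most $\delta$ and coefficients in $V^L$, then
\begin{equation}\label{eq:close}
v\bigl(G(c,c')-G(\xi_y,\xi_y')\bigr)\ge\chi_v(y)-(L+\delta)\beta_v.
\end{equation}
This is immediate when $\chi_v(y)=0$. Otherwise it follows term by term, since $c/\xi_y-1=-(1+C(y))$ and $c'/\xi_y'-1=-(1+C_j(y))$ have valuation at least $\chi_v(y)$.

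Call $G$ {\em small} if it is non-zero, has degree less than $M^5$ in each variable, and has coefficients in $V^{8d^2M^5}$. We distinguish two cases.

\smallskip
{\em Case 1: no small polynomial vanishes at $(c,c')$.} Divide $Z$ into at most $2M^{20}$ groups of at most $M^{10}/2$ states. For each group, Lemma \ref{lem:siegel} with $s=M^{10}$, $r=s/2$ and $\ell_t=2M^5$ gives a small $G$ that vanishes at all its points $(\xi_y,\xi_y')$. By \eqref{eq:close}, we have $v(G(c,c'))\ge\chi_v(y)-10d^2M^5\beta_v$ for every $y$ in the group. Since $G(c,c')\ne0$, equation \eqref{eq:product} shows that the group contributes at most $120d^3M^5H$. Hence $\chi(Z)\le240d^3M^{25}H\le M^{26}H$.

\smallskip
{\em Case 2: some small $G$ vanishes at $(c,c')$.} Fix one, and remove from $Y_j$ the exceptions of Lemma \ref{lem:curve}. Put $\psi_y=G(\xi_y,\xi_y')$. Then $\psi_y\in V^{M^6}$, and $v(\psi_y)\ge\chi_v(y)-M^6\beta_v$ by \eqref{eq:close}. Let $Z_0$ consist of the states in $Z$ with $\psi_y=0$, and let $Z_1=Z\setminus Z_0$.

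Consider one class of $Z_0$ from Lemma \ref{lem:curve}, and let $g$ be the value of $C(y)^{2s}C_j(y)^{2s'}$ on it. We have $g\ne1$, because $j$ is not parallel. Every $y$ in the class has $\chi_v(y)\le v(g-1)^+$. So the class contributes at most $h(g)\le4M^5H$, and $\chi(Z_0)\le8M^{10}H$.

If $Z_1$ is non-empty, list it as $y^{(1)},\ldots,y^{(r)}$ with $r=M^{30}$, allowing repetitions. We solve the equations
$$ G_1(\xi_{y^{(t)}})=\psi_{y^{(t)}}\,g_t\qquad\text{for }1\le t\le r. $$
The unknowns are the $g_t$ and the coefficients of a polynomial $G_1(T)$ of degree less than $M^{18}$. In Lemma \ref{lem:siegel} we have $s=M^{30}+M^{18}$, $\ell=M^{18}$, $\bar\ell\le2M^6$ and $\log_2(s/r)\ge M^{-12}$. So there is a non-zero solution in $V^{L}$, where $L=7d^2M^{18}$. Here $G_1\ne0$, since the $\psi_y$ are non-zero. Thus $G_1(c)\ne0$, since $c$ is transcendental over $F_j$. For $y\in Z_1$, write $G_1(c)=(G_1(c)-G_1(\xi_y))+G_1(\xi_y)$. Apply \eqref{eq:close} to the first summand and the bound on $v(\psi_y)$ to the second. This gives $v(G_1(c))\ge\chi_v(y)-8d^2M^{18}\beta_v$. By \eqref{eq:product}, we get $\chi(Z_1)\le96d^3M^{18}H$. Adding the bounds for $Z_0$ and $Z_1$ completes the proof.
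\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume that $m(p)+1\le2^D$, and take $Y$ from Proposition \ref{prop:face}. Remove the exceptions of Lemma \ref{lem:share}, and those of Proposition \ref{prop:few} for each of the $m$ units $j\ne j^*$. At least $M^{195}-M^{162}-mM^{11}\ge M^{66}$ states remain. Choose $Z$ among them by Proposition \ref{prop:many}. Then \eqref{eq:share} and Proposition \ref{prop:few}, applied to the sets $Z\cap Y_j$, give
$$ \tfrac14M^{28}H-M^2H\le\sum_v\max_{y\in Z}E_v(y)\le Dm\,M^{26}H\le M^{27}H. $$
This is impossible, as $H>0$. Hence $m(p)\ge2^D$. By the choice of $D$, we have $D\ge\gamma n^{1/8}$ for an absolute constant $\gamma>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Apply Theorem \ref{thm:main} with $f=1$, with $b=a^{(k)}$, and with $q$ the sum of the other $k-1\ge2$ components. Each minor of $q$ is a polynomial over $\QQ$ in the parameters. It is not the zero polynomial, since specializing to $q(x)=1+a[x]$ turns it into
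$$ a[y,z]+a[y',z']-a[y,z']-a[y',z]. $$
So $q$ is non-degenerate when the parameters are algebraically independent. The parameters that are algebraically dependent form a set of Lebesgue measure zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bm}]
We may assume that the exponentials of the weights and biases are algebraically independent. Let $b$ consist of the exponentials of the bias and the visible weights of the first of the two hidden units. Summing over its two states gives $p(x)\propto Q_0(x)+b[x]\,Q_1(x)$, where $Q_0$ and $Q_1$ are positive and do not involve $b$. We take $f=Q_1$ and $q=Q_0/Q_1$.

The minors of $q$ are rational functions over $\QQ$ of the other parameters, and we must show that they are non-zero. Give the edges of the path a positive weight. Keep the bias and the visible weights of the second unit, with exponentials $a$, and set all other weights and biases to zero. Then
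$$ q(x)=\frac{A_{00}+A_{01}\,a[x]}{A_{10}+A_{11}\,a[x]}. $$
Here $A$ is a product of matrices $\left(\begin{smallmatrix}1&1\\1&t\end{smallmatrix}\right)$ with $t>1$, so it is positive and invertible. As a function of $a_0$, each $q(x)$ has one zero and one pole. For generic $a_1,\ldots,a_n$, these zeros and poles are all distinct as $x$ varies. Hence no minor vanishes identically.
\end{proof}

\begin{remark}
Positivity of the weights of the RBM was used only in Lemma \ref{lem:closure}. Suppose that $p$ has an exact representation \eqref{eq:rbm} with non-zero complex parameters, as for the quantum states in \cite{GD}. By the Nullstellensatz it has one over a finite extension of $\kk(b_0,\ldots,b_n)$, and this is an identity of the form \eqref{eq:identity}. So all our lower bounds hold for exact complex representations too.
\end{remark}

\section{Outlook}\label{sec:outlook}

The cost of a mixture in hidden units jumps from one, for two components, to superpolynomial, for three. The equality $\Mcal_{3,3}=\overline{\RBM_{3,2}}$ therefore has no polynomial size analogue for large $n$.

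We have not determined the exact order of growth. The least $m$ with $\Mcal_{n,3}\subseteq\overline{\RBM_{n,m}}$ lies between $2^{\gamma n^{1/8}}$ and $2^{n-1}-1$, and we expect it to be exponential in $n$. The exponent $1/8$ comes from Proposition \ref{prop:face}(d), which is needed only in Proposition \ref{prop:many}. Our constants are large, and the theorem gives no information for small $n$.

For $p$ as in Theorem \ref{thm:mix} and $m$ below the bound, the divergence from $p$ to $\RBM_{n,m}$ is positive. The proof does not estimate it, and it would be useful to know how fast it decays with $m$.

Finally, one can allow hidden units with more states. Is $\Mcal_{n,k+1}$ contained in the closure of a Hadamard product of polynomially many copies of $\Mcal_{n,k}$? Theorem \ref{thm:mix} gives a negative answer for $k=2$. For larger $k$, one would need to bound the common zeros of sums of several monomials.

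\begin{small}
\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}

\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy. {\em Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{BCZ} Y.~Bugeaud, P.~Corvaja and U.~Zannier. An upper bound for the G.C.D. of $a^n-1$ and $b^n-1$. {\em Math. Z.}, 243:79--84, 2003.

\bibitem{CZ} P.~Corvaja and U.~Zannier. Some cases of Vojta's conjecture on integral points over function fields. {\em J. Algebraic Geom.}, 17:295--333, 2008.

\bibitem{GD} X.~Gao and L.-M.~Duan. Efficient representation of quantum many-body states with deep neural networks. {\em Nature Communications}, 8:662, 2017.

\bibitem{Hal} G.~Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. {\em Period. Math. Hungar.}, 8:197--211, 1977.

\bibitem{KST} T.~K\H{o}v\'ari, V.~T.~S\'os and P.~Tur\'an. On a problem of K.~Zarankiewicz. {\em Colloq. Math.}, 3:50--57, 1954.

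\bibitem{MCPZ} J.~Martens, A.~Chattopadhyay, T.~Pitassi and R.~Zemel. On the representational efficiency of restricted Boltzmann machines. In {\em Advances in Neural Information Processing Systems 26}, 2013.

\bibitem{MA} G.~Mont\'ufar and N.~Ay. Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. {\em Neural Computation}, 23:1306--1319, 2011.

\bibitem{MM} G.~Mont\'ufar and J.~Morton. When does a mixture of products contain a product of mixtures? {\em SIAM J. Discrete Math.}, 29:321--347, 2015.

\bibitem{MRA} G.~Mont\'ufar, J.~Rauh and N.~Ay. Expressive power and approximation errors of restricted Boltzmann machines. In {\em Advances in Neural Information Processing Systems 24}, 2011.

\bibitem{NW} N.~Nisan and A.~Wigderson. Lower bounds on arithmetic circuits via partial derivatives. {\em Comput. Complexity}, 6:217--234, 1997.

\bibitem{Ost} A.~Ostrowski. \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. {\em Math. Z.}, 8:241--298, 1920.

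\bibitem{PP} J.~V.~Pereira and L.~Pirio. {\em An Invitation to Web Geometry}. Springer, 2015.

\bibitem{RD} T.~Reinhart and G.~De les Coves. Going deep, reaching further: What can Boltzmann machines efficiently represent? arXiv:2610.39731, 2026.

\bibitem{SM} A.~Seigal and G.~Mont\'ufar. Mixtures and products in two graphical models. arXiv:1709.05276, 2017.

\bibitem{St} H.~Stichtenoth. {\em Algebraic Function Fields and Codes}. Springer, second edition, 2009.

\bibitem{Tomar} T.~S.~Tomar. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720, 2026.

\end{thebibliography}
\end{small}

\end{document}
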